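\documentclass[envcountsame,envcountsect]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\str}[1]{\mathfrak{#1}}
\newcommand{\UNFO}{\mbox{\rm UNFO}}
\newcommand{\GNFO}{\mbox{\rm GNFO}}
\newcommand{\UNFOEQ}{\mbox{\rm UNFO+EQ}}
\newcommand{\BGNFOEQ}{\mbox{\rm BGNFO+EQ}}
\newcommand{\TwoExpTime}{\mbox{\rm 2-\textsc{ExpTime}}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\bx}{\mathbf{x}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{A short proof of the finite model property for the unary negation
fragment with equivalence relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Danielski and Kiero\'nski proved that, over relational signatures, every
satisfiable formula of the unary negation fragment with arbitrarily many
equivalence relations has a model of at most doubly exponential size. We give
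a short, self-contained proof of this theorem. We turn each equivalence into
equality of one coordinate, and obtain the finite model from a single quotient
of a colored unraveling. The same argument covers the guarded negation fragment
with equivalence relations that are not used as guards, which answers a
question left open in their paper.
\end{abstract}

\section{Introduction}

In the unary negation fragment of first-order logic, \UNFO, due to ten Cate and
Segoufin \cite{tCS13}, a subformula may be negated only if it has at most one
free variable. The fragment contains both modal logic and unions of conjunctive
queries, and it has the finite model property. It cannot say that a relation is
an equivalence, so one studies its extension \UNFOEQ, in which some
distinguished binary symbols are required to denote equivalences. Such
extensions are delicate. For example, three equivalences make the two-variable
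fragment undecidable \cite{KO12}.

Danielski and Kiero\'nski \cite{DK18} showed that every satisfiable \UNFOEQ{}
formula has a model of doubly exponential size. They first pass to a regular
tree-like model and then run an induction on the number of equivalences. Each
step builds layered components from the structures of the previous step, links
many copies of them, and controls the effect of transitive closure by a series
of homomorphic reductions and a further induction.

In this paper we prove their theorem with one unraveling and one quotient. The
obstacle to taking quotients is that the image of an equivalence need not be
transitive. We remove it by representing an element $a$ by the tuple
$(a,[a]_{E_1},\ldots,[a]_{E_k})$, so that $E_i$ becomes equality of the $i$-th
coordinates. We then identify coordinates rather than elements. However this is
done, equality of the $i$-th coordinates remains an equivalence.

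The remaining task does not mention equivalences: a tree-like structure must be
folded into a small one without making a given positive existential sentence
true. We color the structure and identify two elements if their ancestors, up
to a fixed depth, have the same colors. Correctness follows from one induction
on the number of variables (Lemma~\ref{l:join}). We need no regular models,
components or transitive closures, and the proof of the small model theorem
relies on no outside result.

The proof also applies to \BGNFOEQ, the guarded negation fragment with
equivalences that are not used as guards. In \cite{DK18} the finite model
property is shown for the one-dimensional restriction of this logic, and finite
satisfiability for the whole logic is left open. We are not aware of a later
solution.

\medskip\noindent
{\bf Related work.}
General satisfiability for these logics is decidable by results of Amarilli et
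al.~\cite{ABBB16} and, for \UNFOEQ, also of Jung et al.~\cite{JLMS18}. Finite
satisfiability for \UNFO{} with transitive relations is decided in \cite{DK19}.

The statement to which we reduce, Theorem~\ref{t:rules}, is known apart from
the exact form of the bound. It is a case of the small model theorem for the
guarded negation fragment, \GNFO{} \cite{BtCS15}, which rests on the finite
covers of B\'ar\'any, Gottlob and Otto \cite{BGO14}, developed from Rosati's
finite chase \cite{Ros06}. Citing it would leave the main difficulty inside
those constructions, so we prove it from scratch. Fiuk \cite{Fiu26} has a
simple probabilistic proof of the finite model property for the guarded
fragment, but that fragment cannot forbid arbitrary conjunctive queries, as we
must.

The closest precedent for our quotient is the work of Gogacz and Marcinkowski
\cite{GM13a,GM13b}. We take three ideas from it: coloring a tree-like structure
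to exclude short cycles, identifying elements with similar ancestors, and
simplifying a query step by step while passing to coarser quotients. They point
out that their method gives an easier proof of finite controllability for
guarded rules. Truncated ancestries also appear in \cite{Ros06,BGO14}, and the
restricted dualities of Ne\v{s}et\v{r}il and Ossona de Mendez \cite{NO08} are a
graph-theoretic relative. In our version a color records which subqueries can
be matched at an element. This makes the induction a short variable elimination
in the style of \cite{Dec99}, and lets us read off the doubly exponential
bound. Representing equivalences by coordinates is familiar from epistemic
logic, where a global state is a tuple of local states \cite{FHMV95}. What we
add is the observation that it reduces \UNFOEQ{} and \BGNFOEQ{} to logic
without equivalences.

\medskip\noindent
{\bf Organization of the paper.}
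Section~\ref{s:prelim} fixes notation and a normal form. Section~\ref{s:rules}
builds small models in the absence of equivalences, and Section~\ref{s:main}
derives the main theorem. Section~\ref{s:gnfo} deals with guarded negation and
with complexity. Section~\ref{s:concl} contains closing remarks.

\section{Preliminaries}\label{s:prelim}

\subsection{Logics and structures}

Signatures are finite and purely relational. Structures $\str{A},\str{B},\ldots$
have nonempty domains $A,B,\ldots$ We write $[n]$ for $\{1,\ldots,n\}$ and
$|\phi|$ for the number of symbol occurrences in $\phi$.

The formulas of \UNFO{} are built from atoms, including equalities, using
$\wedge$, $\vee$, $\exists$, and negation of formulas with at most one free
variable. In \UNFOEQ{} the signature consists of \emph{base} symbols and
\emph{distinguished} binary symbols $E_1,\ldots,E_k$, and a model must interpret
each $E_i$ as an equivalence. We assume that all these symbols occur in the
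formula at hand. Since free variables can be quantified existentially, it is
enough to consider sentences.

\subsection{Basic facts}

We call a formula \emph{positive} if it is built from atoms, including
equalities, using only $\wedge$, $\vee$ and $\exists$. Positive formulas are
preserved by homomorphisms. Moreover, if $\beta$ is positive and
$\str{A}\models\beta(\bar a)$, then
$\str{A}{\restriction}W\models\beta(\bar a)$ for some nonempty set $W$
consisting of $\bar a$ and at most $|\beta|$ further elements, since one witness
for each quantifier suffices.

\subsection{Normal form}

We use Scott's renaming technique \cite{Sco62}.

\begin{lemma}\label{l:nf}
From a \UNFOEQ{} sentence $\phi$ one can compute in polynomial time a sentence
\begin{equation}\label{eq:nf}
\neg\alpha\;\wedge\;\forall x\,\beta(x)
\end{equation}
of length $O(|\phi|)$, with $\alpha$ and $\beta$ positive, such that every model
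of \eqref{eq:nf} satisfies $\phi$ and every model of $\phi$ expands to a model
of \eqref{eq:nf}.
\end{lemma}

\begin{proof}
We may assume that $\phi$ contains a negation (otherwise take $\neg\neg\phi$).
Pick an innermost negation $\neg\psi(x)$, so that $\psi$ is positive, and a fresh
unary base symbol $N$. Replace $\neg\psi$ by $N(x)$, or by $\exists x\,N(x)$ if
$\psi$ is a sentence, and record the axioms
\[
\neg\exists x\,(N(x)\wedge\psi(x)),\qquad \forall x\,(N(x)\vee\psi(x)).
\]
They say exactly that $N$ is the complement of $\psi$. Repeat this until a
positive sentence $\phi_0$ remains. Let $\alpha$ be the disjunction of all the
sentences $\exists x\,(N(x)\wedge\psi(x))$. Let $\beta(x)$ be the conjunction of
$\phi_0$ and all the formulas $N(x)\vee\psi(x)$, with their free variables
renamed to $x$. Each $\psi$ is removed from the sentence and written twice in
the axioms, so the length is linear. \qed
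\end{proof}

\section{Small model theorem without equivalences}\label{s:rules}

In this section there are no distinguished symbols. A \emph{rule sentence} has
the form
\begin{equation}\label{eq:rules}
\Phi\;=\;\beta_0\;\wedge\;\neg\alpha\;\wedge\;
\bigwedge_{j=1}^{m}\forall\bar x_j\,
\bigl(\gamma_j(\bar x_j)\rightarrow\beta_j(\bar x_j)\bigr),
\end{equation}
where $\alpha$ and $\beta_0$ are positive sentences and, for $j\ge 1$, $\beta_j$
is a positive formula and $\gamma_j$ is a relational atom whose variables are
exactly $\bar x_j$. We call the last $m$ conjuncts \emph{rules}.

\begin{theorem}\label{t:rules}
Every satisfiable rule sentence of length $n$ has a model with at most
$2^{2^{O(n\log n)}}$ elements.
\end{theorem}

Fix $\Phi$ as in \eqref{eq:rules}, of length $n$, and a model
$\str{A}\models\Phi$. Write $\alpha$ in prenex form $\exists\bar z\,\alpha_0$.
Let $Z$ be the set of the variables $\bar z$, and let $\Theta$ be the set of
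atoms of $\alpha_0$. Then $|Z|\le n$ and $|\Theta|\le n$.

\subsection{Tree-like models}

We begin with the usual unraveling. Only the following properties of it will be
used.

\begin{lemma}\label{l:tree}
There are a model $\str{T}\models\Phi$ with $T\subseteq\mathbb{N}$, a family of
finite \emph{local} subsets of $T$, closed under taking subsets, and functions
$p_1,\ldots,p_n\colon T\to T$ such that:
\begin{enumerate}[(t1)]
\item the elements of any tuple in a relation of $\str{T}$ form a local set;
\item for every $v\in T$ the set $P(v)=\{p_1(v),\ldots,p_n(v)\}$ is local, and
its largest element is $p_1(v)=v$;
\item every nonempty local set $Y$ is contained in $P(\max Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build $\str{T}$ in stages, together with a homomorphism
$h\colon\str{T}\to\str{A}$. Each stage creates a \emph{bag}, a set of at most $n$
elements on which $h$ is injective, and adds facts only inside that bag. The
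first bag is a copy of a substructure of $\str{A}$ that has at most $n$ elements
and satisfies $\beta_0$.

A \emph{request} is a pair $(j,\bar v)$ such that $\gamma_j(\bar v)$ holds in the
structure built so far. In that case $\bar v$ lies in a bag, and
$\str{A}\models\gamma_j(h(\bar v))$. To serve the request, choose
$W\supseteq h(\bar v)$ with $|W|\le n$ and
$\str{A}{\restriction}W\models\beta_j(h(\bar v))$. The new bag consists of
$\bar v$ and one fresh number for each element of $W\setminus h(\bar v)$, the
fresh numbers being larger than all those used before. Extend $h$ to a bijection
from this bag onto $W$, and copy all facts of $\str{A}{\restriction}W$ to the
bag. From now on $\beta_j(\bar v)$ holds.

Each stage creates finitely many requests. We serve each request once, in order
of appearance, and let $\str{T}$ be the union of all stages. Then $\str{T}$
satisfies $\beta_0$ and the rules. It satisfies $\neg\alpha$ because $h$ is a
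homomorphism.

Call a set local if it is contained in a bag. Let $p_1(v)=v,p_2(v),\ldots,p_n(v)$
list, possibly with repetitions, the elements $u\le v$ of the bag in which $v$
was fresh. Conditions (t1) and (t2) are immediate. For (t3), take the earliest
bag containing $Y$. Its non-fresh elements, if any, lie together in an earlier
bag, so $Y$ contains a fresh element. Hence $\max Y$ is fresh in this bag, and
$Y\subseteq P(\max Y)$. \qed
\end{proof}

\subsection{Colors and the finite structure}

For a word $w=i_1\ldots i_r$ over $[n]$ put
$p_w(v)=p_{i_r}(\ldots p_{i_1}(v)\ldots)$. An \emph{ancestor} of $v$ is an
element $p_w(v)\neq v$ with $|w|\le n$. Ancestors of $v$ are smaller than $v$.
Since $p_1$ is the identity, words can be padded to length exactly $n$, so $v$
has fewer than $n^n$ ancestors.

For $Q\subseteq\Theta$ let $\var(Q)$ be the set of variables occurring in $Q$. A
\emph{match} of $Q$ is a function $s\colon\var(Q)\to T$ that makes all atoms of
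$Q$ true in $\str{T}$.

\begin{definition}
The \emph{color} $c(v)$ of an element $v\in T$ consists of two items.
\begin{itemize}
\item The \emph{label} of $v$, defined by recursion on $v$, is the least number
in $[n^n]$ that is not the label of an ancestor of $v$.
\item The \emph{profile} of $v$ is the set of all pairs $(Q,f)$, where
$Q\subseteq\Theta$ and $f$ is a partial function from $\var(Q)$ to $[n]$, such
that $Q$ has a match $s$ with $s(y)=p_{f(y)}(v)$ for all $y$ in the domain
of $f$.
\end{itemize}
We write $u\sim_r v$ if $c(p_w(u))=c(p_w(v))$ for all words $w$ with
$0\le|w|\le r$.
\end{definition}

The following properties are immediate. For the second, apply (t3) to a
two-element set: the smaller element is an ancestor of the larger.
{\em
\begin{enumerate}[(c1)]
\item No element has the same color as one of its ancestors.
\item Distinct elements of a local set have distinct colors.
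\item If $u\sim_r v$, then $c(u)=c(v)$. If in addition $r\ge1$, then
$u\sim_{r-1}v$ and $p_i(u)\sim_{r-1}p_i(v)$ for all $i\in[n]$.
\end{enumerate}
}

Our finite model is the quotient $\str{B}=\str{T}/{\sim_n}$. Its elements are
the $\sim_n$-classes, and its relations are the images of the relations of
$\str{T}$ under the quotient map $\pi$.

\subsection{Joining the matches}

If a set of atoms is satisfied in $\str{B}$, then each atom has its own match in
$\str{T}$, but these matches agree only up to $\sim_n$. We make them agree
exactly, one variable at a time, and pay one level of precision for each
variable.

Fix a function $g\colon Z\to T$. For $X\subseteq Z$, an \emph{$X$-piece} is a pair
$(Q,s)$, where $s$ is a match of $Q\subseteq\Theta$, such that
\[
s(X\cap\var(Q))\text{ is local}\quad\text{and}\quad
s(y)\sim_{|X|}g(y)\text{ for all }y\in X\cap\var(Q).
\]

\begin{lemma}\label{l:join}
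Let $(Q_1,s_1),\ldots,(Q_q,s_q)$ be $X$-pieces such that no variable outside $X$
occurs in two of the sets $Q_j$. Then $Q_1\cup\ldots\cup Q_q$ has a match.
\end{lemma}

\begin{proof}
We use induction on $r=|X|$. If $r=0$, the $s_j$ have disjoint domains, and their
union is a match. Let $r\ge1$, and put $X_j=X\cap\var(Q_j)$.

\smallskip\noindent
\emph{Step 1: Choosing a variable.}
Write $x\to y$ if for some $j$ we have $x,y\in X_j$ and $s_j(x)>s_j(y)$. In this
case $s_j(x)$ and $s_j(y)$ have different colors by (c2), and
$s_j(y)=p_i(s_j(x))$ for some $i$ by (t3). Since $s_j(x)\sim_r g(x)$ and
$s_j(y)\sim_r g(y)$, property (c3) gives
\begin{equation}\label{eq:arrow}
c(g(x))\neq c(g(y))\quad\text{and}\quad p_i(g(x))\sim_{r-1}g(y).
\end{equation}

We claim that $\to$ is acyclic. Otherwise there is a cycle
$x_0\to x_1\to\ldots\to x_\ell=x_0$ with $1\le\ell\le r\le n$. Let $i_t$ be the
index given by \eqref{eq:arrow} for $x_{t-1}\to x_t$. Put $v_0=g(x_0)$ and
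$v_t=p_{i_t}(v_{t-1})$. By induction on $t$ we have $v_t\sim_{r-t}g(x_t)$,
because (c3) and \eqref{eq:arrow} yield
\[
v_t=p_{i_t}(v_{t-1})\;\sim_{r-t}\;p_{i_t}(g(x_{t-1}))\;\sim_{r-t}\;g(x_t).
\]
In particular $c(v_1)=c(g(x_1))\neq c(v_0)$. Hence $v_\ell\le v_1<v_0$, so
$v_\ell$ is an ancestor of $v_0$. But $c(v_\ell)=c(g(x_\ell))=c(v_0)$, which
contradicts (c1).

We can therefore choose $x\in X$ with no incoming arrow. Let
$J=\{j: x\in X_j\}$. Then $s_j(x)=\max s_j(X_j)$ for every $j\in J$.

\smallskip\noindent
\emph{Step 2: Merging the pieces that contain $x$.}
Put $v=g(x)$ and let $j\in J$. By (t3) there is $f_j\colon X_j\to[n]$ such that
$s_j(y)=p_{f_j(y)}(s_j(x))$ for all $y\in X_j$. Thus $(Q_j,f_j)$ belongs to the
profile of $s_j(x)$. Since $s_j(x)\sim_r v$, it also belongs to the profile of
$v$. So $Q_j$ has a match $s'_j$ with $s'_j(y)=p_{f_j(y)}(v)$ for all $y\in X_j$.
By (c3), for these $y$ we have
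\begin{equation}\label{eq:moved}
s'_j(y)\in P(v)\quad\text{and}\quad s'_j(y)\sim_{r-1}s_j(y)\sim_{r-1}g(y).
\end{equation}

The matches $s'_j$, $j\in J$, agree on common variables. Indeed, a common
variable $y$ lies in $X$. By \eqref{eq:moved}, all its values lie in the local
set $P(v)$ and have the color of $g(y)$, so they are equal by (c2). Hence
$s=\bigcup_{j\in J}s'_j$ is a match of $Q=\bigcup_{j\in J}Q_j$, and by
\eqref{eq:moved} the pair $(Q,s)$ is an $(X\setminus\{x\})$-piece.

The pairs $(Q_j,s_j)$ with $j\notin J$ are $(X\setminus\{x\})$-pieces as well,
and $x$ occurs in none of them. The inductive assumption, applied to these pairs
together with $(Q,s)$, gives the required match. \qed
\end{proof}

\subsection{Correctness of the construction}

We show that $\str{B}\models\Phi$. First, single atoms can be lifted.

\begin{itemize}
\item[$(*)$] \emph{If $\theta(\bar x)$ is a relational atom with variables
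$\bar x$ and $\str{B}\models\theta(\bar b)$, then $\str{T}\models\theta(\bar v)$
for some $\bar v$ that forms a local set and satisfies $\pi(\bar v)=\bar b$.}
\end{itemize}
Indeed, each tuple in a relation of $\str{B}$ is the image of a tuple in the same
relation of $\str{T}$. That tuple is local by (t1), and $\pi$ is injective on it
by (c2). So it has equal entries wherever $\theta$ repeats a variable.

As $\pi$ is a homomorphism, $\str{B}\models\beta_0$. Suppose that
$\str{B}\models\gamma_j(\bar b)$, and lift $\bar b$ to $\bar v$ by $(*)$. Then
$\str{T}\models\beta_j(\bar v)$, and hence $\str{B}\models\beta_j(\bar b)$. Thus
the rules hold in $\str{B}$.

Finally, suppose that $\str{B}\models\alpha$. Choose $g\colon Z\to T$ such that
the assignment $\pi\circ g$ satisfies $\alpha_0$, and let $Q\subseteq\Theta$ be
the set of atoms that this assignment makes true. Recall that $|Z|\le n$. For
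every $\theta\in Q$ there is a $Z$-piece $(\{\theta\},s)$: if $\theta$ is
relational use $(*)$, and if $\theta$ is $y=z$ send both variables to $g(y)$. By
Lemma~\ref{l:join} with $X=Z$, the set $Q$ has a match in $\str{T}$. Since
$\alpha_0$ is built from atoms by $\wedge$ and $\vee$, any extension of this
match to $Z$ satisfies $\alpha_0$. This contradicts $\str{T}\models\neg\alpha$.

\subsection{Size of models}

There are at most $2^n(n+1)^n$ pairs $(Q,f)$, and hence at most
$n^n\cdot 2^{(2n+2)^n}$ colors. The $\sim_n$-class of $v$ is determined by the
$n^n$ colors $c(p_w(v))$ with $|w|=n$. Therefore
\[
|B|\;\le\;\bigl(n^n\cdot 2^{(2n+2)^n}\bigr)^{n^n}\;=\;2^{2^{O(n\log n)}},
\]
and Theorem~\ref{t:rules} is proved.

\section{Small model theorem for \UNFOEQ}\label{s:main}

We now prove the theorem of Danielski and Kiero\'nski, with an explicit bound.

\begin{theorem}\label{t:main}
Every satisfiable \UNFOEQ{} sentence $\phi$, with any number of equivalence
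symbols, has a model with at most $2^{2^{O(|\phi|^2\log|\phi|)}}$ elements.
\end{theorem}

\subsection{Equivalences as coordinates}

Let $\sigma$ be a signature with distinguished symbols $E_1,\ldots,E_k$. The
signature $\sigma^*$ has no distinguished symbols. It consists of a symbol $D$ of
arity $k+1$ and, for every base symbol $R\in\sigma$ of arity $r$, a symbol $R^*$
of arity $(k+1)r$.

A $\sigma^*$-structure $\str{S}$ with $D^{\str{S}}\neq\emptyset$ determines a
$\sigma$-structure $\str{S}^\flat$. Its elements are the tuples
$\mathbf{a}=(a^0,\ldots,a^k)\in D^{\str{S}}$, and
\[
\str{S}^\flat\models E_i(\mathbf{a},\mathbf{b})\iff a^i=b^i,\qquad
\str{S}^\flat\models R(\mathbf{a}_1,\ldots,\mathbf{a}_r)\iff
\str{S}\models R^*(\mathbf{a}_1,\ldots,\mathbf{a}_r).
\]
Whatever $\str{S}$ is, each $E_i$ is an equivalence in $\str{S}^\flat$.

Assign to every variable $x$ its own tuple of variables $\bx=(x^0,\ldots,x^k)$.
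For a positive $\sigma$-formula $\psi$, define a positive $\sigma^*$-formula
$\psi^*$ by the following clauses, leaving $\wedge$ and $\vee$ unchanged:
\begin{align*}
R(x_1,\ldots,x_r)^*&:=R^*(\bx_1,\ldots,\bx_r), &
E_i(x,y)^*&:=(x^i=y^i),\\
(\exists x\,\psi)^*&:=\exists\bx\,(D(\bx)\wedge\psi^*), &
(x=y)^*&:=\textstyle\bigwedge_{i=0}^{k}x^i=y^i.
\end{align*}

\begin{lemma}\label{l:coord}
\begin{enumerate}[(1)]
\item For every positive $\psi$ and all
$\mathbf{a}_1,\ldots,\mathbf{a}_r\in D^{\str{S}}$, we have
$\str{S}^\flat\models\psi(\mathbf{a}_1,\ldots,\mathbf{a}_r)$ iff
$\str{S}\models\psi^*(\mathbf{a}_1,\ldots,\mathbf{a}_r)$.
\item Every $\sigma$-structure $\str{A}$ in which the $E_i$ are equivalences is
isomorphic to $\str{S}^\flat$ for some $\str{S}$ in which all $R^*$-tuples are
concatenations of $D$-tuples.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is an immediate induction on $\psi$. For (2), let $S$ consist of the
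elements of $A$ and their $E_i$-classes for all $i$, and put
$\hat a=(a,[a]_{E_1},\ldots,[a]_{E_k})$. Let $D^{\str{S}}=\{\hat a:a\in A\}$, and
let $R^*$ consist of the tuples $(\hat a_1,\ldots,\hat a_r)$ with
$\str{A}\models R(a_1,\ldots,a_r)$. Then $a\mapsto\hat a$ is an isomorphism from
$\str{A}$ to $\str{S}^\flat$. \qed
\end{proof}

\subsection{Proof of the main theorem}

By Lemma~\ref{l:nf} we may assume that
$\phi=\neg\alpha\wedge\forall x\,\beta(x)$ with $\alpha$ and $\beta$ positive.
Consider the rule sentence
\begin{equation}\label{eq:Phi}
\Phi\;=\;\exists\bx\,D(\bx)\;\wedge\;\neg\alpha^*\;\wedge\;
\forall\bx\,\bigl(D(\bx)\rightarrow\beta^*(\bx)\bigr).
\end{equation}
Since $k\le|\phi|$, its length is $O(|\phi|^2)$. By Lemma~\ref{l:coord}(1),
$\str{S}\models\Phi$ iff $D^{\str{S}}\neq\emptyset$ and
$\str{S}^\flat\models\phi$.

If $\phi$ is satisfiable, then so is $\Phi$, by Lemma~\ref{l:coord}(2).
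Theorem~\ref{t:rules} gives a model $\str{B}\models\Phi$ with at most
$2^{2^{O(|\phi|^2\log|\phi|)}}$ elements. Then $\str{B}^\flat$ is a model of
$\phi$ with at most $|B|^{k+1}$ elements, which is a bound of the same form.
This proves Theorem~\ref{t:main}.

\section{Guarded negation with equivalences}\label{s:gnfo}

In \GNFO{} negation is used in the form $\gamma\wedge\neg\psi$, where the
\emph{guard} $\gamma$ is an atom containing all free variables of $\psi$. In
\BGNFOEQ{} the distinguished symbols denote equivalences, and every guard is a
base atom or an equality. Guards $x=x$ show that this logic subsumes \UNFOEQ. We
do not require formulas to be one-dimensional.

\begin{theorem}\label{t:gnfo}
Every satisfiable \BGNFOEQ{} sentence $\phi$ has a model with at most
$2^{2^{O(|\phi|^2\log|\phi|)}}$ elements.
\end{theorem}

\begin{proof}
Remove innermost negations $\gamma\wedge\neg\psi$ one at a time. If $\gamma$ is
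an equality $x=y$, substitute $x$ for the free occurrences of $y$ in $\psi$ and
proceed as in Lemma~\ref{l:nf}. If $\gamma$ is a base atom with variables
$\bar x$, replace $\neg\psi$ by $N(\bar x)$ for a fresh base symbol $N$, and
record the axioms
\[
\neg\exists\bar x\,(N(\bar x)\wedge\psi),\qquad
\forall\bar x\,\bigl(\gamma\rightarrow(N(\bar x)\vee\psi)\bigr).
\]
They hold when $N$ is the complement of $\psi$, and they force $N(\bar x)$ and
$\neg\psi$ to agree wherever $\gamma$ holds. So, as in Lemma~\ref{l:nf}, we may
replace $\phi$ by a sentence of linear length of the form
\[
\neg\alpha\;\wedge\;\forall x\,\beta(x)\;\wedge\;
\bigwedge_j\forall\bar x_j\,(\gamma_j\rightarrow\beta_j),
\]
where $\alpha$, $\beta$ and the $\beta_j$ are positive, and $\gamma_j$ is a base
atom whose variables are exactly $\bar x_j$.

Add to \eqref{eq:Phi} the conjuncts
$\forall\bar{\bx}_j\,(\gamma_j^*\rightarrow\beta_j^*)$. Each $\gamma_j^*$ is a
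relational atom whose variables are exactly $\bar{\bx}_j$, so the result $\Phi'$
is a rule sentence of length $O(|\phi|^2)$. By Lemma~\ref{l:coord}(1),
$\str{S}\models\Phi'$ implies $\str{S}^\flat\models\phi$. Conversely, let
$\str{A}\models\phi$, and take $\str{S}$ from Lemma~\ref{l:coord}(2). In
$\str{S}$ the atoms $\gamma_j^*$ hold only of $D$-tuples, so
Lemma~\ref{l:coord}(1) gives $\str{S}\models\Phi'$. Now apply
Theorem~\ref{t:rules} as before. \qed
\end{proof}

For the complexity, and only here, we use two published results: satisfiability
for \GNFO{} is in \TwoExpTime{} \cite{BtCS15}, and satisfiability for \UNFO{} is
\TwoExpTime-hard \cite{tCS13}.

\begin{corollary}
For both \UNFOEQ{} and \BGNFOEQ, satisfiability and finite satisfiability
coincide and are \TwoExpTime-complete.
\end{corollary}

\begin{proof}
The problems coincide by Theorems~\ref{t:main} and~\ref{t:gnfo}. The sentences
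$\Phi$ and $\Phi'$ are computable in polynomial time and are equisatisfiable
with $\phi$. They become \GNFO{} sentences once each rule is written as
$\neg\exists\bar x\,(\gamma\wedge\neg\beta)$ and each negated sentence
$\neg\psi$ as $\exists x\,(x=x\wedge\neg\psi)$. This gives the upper bound. The
lower bound is inherited from \UNFO. \qed
\end{proof}

\section{Conclusion}\label{s:concl}

Over relational signatures, the doubly exponential model property for \UNFOEQ{}
and \BGNFOEQ{} follows from a change of representation and one quotient
construction. The change of representation works because every equivalence is
the kernel of a function. Arbitrary transitive relations are not of this form,
and our argument does not apply to them. It would be interesting to know whether
Lemma~\ref{l:join} can nevertheless shorten the construction of \cite{DK19}.

\end{document}
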